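# The shorth plot in monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The shorth plot of a univariate sample needs no bandwidth and converges at rate $n^{-1/2}$. Einmahl, Gantner and Sawitzki asked whether it has a counterpart in regression. For one covariate and a bounded response, we replace intervals by bands between two nondecreasing curves. These bands do not form a Donsker class. Suppose that the conditional density is Lipschitz and that the optimal band is well separated, has positive width, and has piecewise smooth edges of which at least one rises. We show that the empirical plot has a bias of exact order $n^{-1/2}(\log n)^{3/4}$, and we identify this bias up to $o(n^{-1/2})$. A half-sample jackknife removes it. The corrected plot has no tuning parameter, satisfies a functional central limit theorem at rate $n^{-1/2}$, and is pointwise efficient. The edges of the empirical band converge faster than $n^{-1/4}$. We also prove that the discrepancy of uniform points over planar lower layers is asymptotically normal.

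JEL codes: C13, C14.

Key words: Empirical process, jackknife, lower layers, minimum volume set, prediction band, shorth.

## 1 Introduction

A scatter plot raises the question of how tightly the responses gather around their trend. The usual answer starts from an estimate of the conditional density, and so inherits a choice of bandwidths and a slow rate of convergence.

Without covariates both can be avoided. The length of the shortest interval with empirical probability $\alpha$ converges at rate $n^{-1/2}$ (Grübel, 1988). Requiring the interval to contain a given point yields the shorth plot of Sawitzki (1994). Einmahl, Gantner and Sawitzki (2008) proved that this plot retains the rate $n^{-1/2}$, and left its extension to regression as an open question.

We study this question for an increasing trend. The analogue of an interval is then the band between two nondecreasing curves. This class of sets requires no parametric form and no smoothness constant, and it does not depend on the scale of the covariate. It is, however, too large for the central limit theorem (Dudley, 1982), on which the limit theory of the shorth rests.

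The difficulty is real. Under the conditions of Section 3, the empirical band gains about $n^{1/2}(\log n)^{3/4}$ observations by small zigzags of its edges, so its width is not $n^{1/2}$-consistent. Our main finding is that this gain, divided by $n^{1/2}$, changes by only $o(1)$ when $n$ is doubled. It can therefore be estimated from two half samples, with an error that is negligible at the parametric rate.

This section closes with the setup. Section 2 defines the plot and its correction, and Section 3 states the limit theorems. Section 4 verifies the assumptions for unimodal conditional densities. Related work and limitations are discussed in Section 5, and Section 6 contains the proofs.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with law $P$ on $[0,1]^2$ and empirical measure $P_n$. Let $\mathbb M$ be the class of nondecreasing functions from $[0,1]$ to $[0,1]$. A *band* is a set
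$$B=[l,u]=\{(x,y):l(x)\le y\le u(x)\},\qquad l,u\in\mathbb M,\quad l\le u.$$
We call $l$ and $u$ its *edges* and $w_B=u-l$ its width. The mean width and its empirical version are
$$|B|=\mathbb E\,w_B(X_1),\qquad |B|_n=\frac1n\sum_{i=1}^n w_B(X_i).$$

**Definition 1** *The width of the regression shorth at $z\in[0,1]^2$, for coverage $\alpha\in(0,1)$, and its empirical version are*
$$S_\alpha(z)=\inf\{|B|:P(B)\ge\alpha,\ z\in B\},\qquad S_{n,\alpha}(z)=\inf\{|B|_n:P_n(B)\ge\alpha,\ z\in B\}.$$

Thus $\inf_zS_\alpha(z)$ is the mean width of the shortest monotone prediction band with marginal coverage $\alpha$. If the covariate is a constant $x$, then $y\mapsto S_\alpha(x,y)$ is the ordinary shorth plot. The following properties are elementary.

- *Monotonicity:* Both functions are nondecreasing in $\alpha$, and $S_{n,\alpha}$ depends on $\alpha$ only through $\lceil n\alpha\rceil$.
- *Invariance:* A strictly increasing transformation of the covariate only relabels the horizontal axis.
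- *Continuity:* For $x\le x'$,
$$|S_{n,\alpha}(x,y)-S_{n,\alpha}(x',y')|\le|y-y'|+P_n([x,x']\times[0,1]).\tag{1}$$
To see this, widen the band over $[x,x']$ and then move one edge vertically.

By invariance, a continuously distributed covariate may be taken uniform on $[0,1]$, and we do so from now on. Then $|\cdot|$ is Lebesgue measure, and the density $f(x,y)$ of $P$ is also the conditional density of the response.

## 2 The Regression Shorth Plot

Let $S'_{n,\alpha}$ and $S''_{n,\alpha}$ be the empirical widths computed from the first $\lfloor n/2\rfloor$ observations and from the remaining ones.

**Definition 2** *The regression shorth plot is the graph of $z\mapsto S_\alpha(z)$ for a selection of coverages $\alpha$. The empirical plot is the graph of $S_{n,\alpha}$. The corrected plot is the graph of*
$$\widehat S_{n,\alpha}=S_{n,\alpha}+(1+\sqrt2)\Big(S_{n,\alpha}-\frac{S'_{n,\alpha}+S''_{n,\alpha}}2\Big).$$

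The plot can be computed in polynomial time. Once the covered observations are fixed, the problem is a linear program with order constraints. So the infimum is attained, and for $z=(x,y)$ the edges may be given values in $\{0,1,y,Y_1,\dots,Y_n\}$. Dynamic programming along the ordered covariates then finds the minimum. Its state consists of the two current heights and the number of observations covered.

## 3 Asymptotic Results

Write $U_n=n^{1/2}(P_n-P)$, for sets as well as functions. The distance between two bands is defined by
$$d^2([l_1,u_1],[l_2,u_2])=\int_0^1\{(l_1-l_2)^2+(u_1-u_2)^2\}\,dx.$$
Let $\Theta$ be a set of pairs $\theta=(\alpha,z)$. We assume that the following conditions hold for some $M\ge1$.

**(A)** *The density $f$ is bounded by $M$ and is $M$-Lipschitz on $[0,1]^2$.*

**(B)** *For every $\theta\in\Theta$ there are a number $\lambda_\theta\in[1/M,M]$ and a band $B_\theta=[l_\theta,u_\theta]\ni z$ with $P(B_\theta)=\alpha$ such that, for all bands $B\ni z$,*
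$$P(B)-\lambda_\theta|B|\le P(B_\theta)-\lambda_\theta|B_\theta|-d^2(B,B_\theta)/M.$$

**(C)** *The functions $l_\theta$, $u_\theta-l_\theta$ and $1-u_\theta$ are at least $1/M$. Each edge $g$ of $B_\theta$ is the sum of a nondecreasing step function with at most $M$ jumps and a Lipschitz function. The derivative of the latter, denoted by $g'$, has values in $[0,M]$ and total variation at most $M$. For at least one edge, $g'\ge1/M$ on some interval of length $1/M$.*

Condition (B) implies $S_\alpha(z)=|B_\theta|$. It corresponds to the requirement in Grübel (1988) that the shorth be pronounced. Define
$$h_\theta(x,y)=1_{B_\theta}(x,y)-\lambda_\theta w_{B_\theta}(x),$$
$$\Lambda(g)=\int_0^1\sqrt{f(x,g(x))\,g'(x)}\,dx,\qquad \Lambda_\theta=\Lambda(l_\theta)+\Lambda(u_\theta).$$

The bias involves one universal function. Call a Borel set $A\subset\mathbb R^2$ a *layer* if, with $(x,y)$, it contains every $(x',y')$ with $x'\ge x$ and $y'\le y$. Up to a reflection these are the usual lower layers. Let $\mathbb A$ be their class. For a Poisson process $\Pi$ of unit intensity, put
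$$\psi(t)=\mathbb E\sup_{A\in\mathbb A}\big\{\Pi(A\cap[0,t]^2)-|A\cap[0,t]^2|\big\},\qquad \varphi(t)=\frac{\psi(t)}t,\qquad b_n=\varphi(n^{1/4}).$$
Known matching theorems show that $b_n$ has exact order $(\log n)^{3/4}$; see Fact 1 and Lemma 1 in Section 6.

**Theorem 1** *Under (A), (B) and (C), as $n\to\infty$,*
$$\sup_{\theta\in\Theta}\Big|\lambda_\theta n^{1/2}\big(S_{n,\alpha}(z)-S_\alpha(z)\big)+b_n\Lambda_\theta+U_n(h_\theta)\Big|\xrightarrow{\mathbb P}0.\tag{2}$$

It will be seen that $f=\lambda_\theta$ where an edge rises, so $\Lambda_\theta$ is bounded away from zero. The empirical plot therefore falls short of its target by exactly the order $n^{-1/2}(\log n)^{3/4}$. Up to $o(n^{-1/2})$, this bias does not depend on how steeply $f$ crosses the level $\lambda_\theta$.

**Theorem 2** *Under (A), (B) and (C), as $n\to\infty$,*
$$\sup_{\theta\in\Theta}\Big|\lambda_\theta n^{1/2}\big(\widehat S_{n,\alpha}(z)-S_\alpha(z)\big)+U_n(h_\theta)\Big|\xrightarrow{\mathbb P}0.\tag{3}$$
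*Hence $\lambda_\theta n^{1/2}(\widehat S_{n,\alpha}(z)-S_\alpha(z))$ converges weakly in $\ell^\infty(\Theta)$ to a mean zero Gaussian process with covariance $\operatorname{Cov}_P(h_\theta,h_{\theta'})$. For each $\theta$, the estimator $\widehat S_{n,\alpha}(z)$ is asymptotically efficient in the nonparametric model.*

Confidence intervals do not require an estimate of $\lambda_\theta$. Compute the corrected plot in each of a fixed number (at least two) of equal groups. By (3), Student's interval based on these values is asymptotically exact.

The next theorem concerns the band itself.

**Theorem 3** *Assume (A), (B) and (C), and fix $\theta\in\Theta$. Any band $B_{n,\theta}$ attaining $S_{n,\alpha}(z)$ satisfies $d(B_{n,\theta},B_\theta)=o_{\mathbb P}(n^{-1/4})$.*

For comparison, the standard argument from (B) and a uniform bound on $U_n$ gives $O_{\mathbb P}(n^{-1/4}(\log n)^{3/8})$. The minimax rate for regular planar level sets with a Lipschitz boundary is $n^{-1/4}$ (Tsybakov, 1997). So the empirical band profits from the additional smoothness in (C), although nothing in its definition refers to smoothness.

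All three theorems rest on the first part of the following result.

**Theorem 4** *(i) For every $a>0$ there is a constant $C_a$ such that, for all large $t$,*
$$|\varphi(s)-\varphi(t)|\le C_a(\log t)^{-1/10}\qquad\text{whenever }t\le s\le t(\log t)^a.$$
*(ii) If $P$ is uniform on $[0,1]^2$, then*
$$\sup_{A\in\mathbb A}U_n(A)-\varphi(n^{1/2})\xrightarrow{d}N(0,1/4).$$

The role of part (i) is as follows. Moving an edge across a square of side $r$ costs about $nr^3$ observations, whereas the count in that square fluctuates by $n^{1/2}r$. The edge is thus free at scales below $r=n^{-1/4}$, and a square of that side corresponds to $t=n^{1/4}$. By part (i), it suffices to know this cut-off up to a power of $\log n$.

## 4 Examples

### 4.1 Unimodal conditional densities

Let $f$ be twice continuously differentiable on $[0,1]^2$, and let $0<\lambda_1<\lambda_2$. Suppose that for all $x$ and all $\lambda\in[\lambda_1,\lambda_2]$ the equation $f(x,y)=\lambda$ has exactly two solutions, $0<l_\lambda(x)<u_\lambda(x)<1$. Suppose also that $\partial f/\partial y$ is positive at the first and negative at the second, and that $l'_\lambda,u'_\lambda>0$. Further modes below the level $\lambda_1$ are allowed.

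For $z=(x_0,y_0)$ define $B_{\lambda,z}=[l,u]$ by
$$l(x)=\begin{cases}l_\lambda(x)\wedge y_0,&x\le x_0,\\ l_\lambda(x),&x>x_0,\end{cases}\qquad u(x)=\begin{cases}u_\lambda(x),&x<x_0,\\ u_\lambda(x)\vee y_0,&x\ge x_0.\end{cases}$$
Fix $\eta>0$. Let $\Theta$ consist of the pairs $(P(B_{\lambda,z}),z)$ for which $\lambda\in[\lambda_1,\lambda_2]$, $\eta\le y_0\le1-\eta$ and
$$\int_{l(x)}^{u(x)}(f(x,y)-\lambda)\,dy\ge\eta\quad\text{for all }x.$$
For small $\eta$ this admits every $z$ in a neighborhood of $[l_\lambda,u_\lambda]$. We claim that (A), (B) and (C) hold with $B_\theta=B_{\lambda,z}$.

Condition (A) is clear. By the implicit function theorem and compactness, $l_\lambda$ and $u_\lambda$ have uniformly bounded second derivatives and slopes bounded away from zero. Localization changes at most one edge, adding at most one jump and one kink. This gives (C).

For (B), compactness yields $|f(x,y)-\lambda|\ge c\operatorname{dist}(y,\{l_\lambda(x),u_\lambda(x)\})$. By symmetry we may assume $y_0\ge l_\lambda(x_0)$, so that $l=l_\lambda$. Fix $x$, and let $[a,b]$ be the section at $x$ of a band containing $z$. Note that $b\ge u(x)$ if $u(x)>u_\lambda(x)$. Consider the loss
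$$\int_{l(x)}^{u(x)}(f-\lambda)\,dy-\int_a^b(f-\lambda)\,dy=\int_{l(x)}^a(f-\lambda)\,dy+\int_{u(x)}^b(\lambda-f)\,dy.$$
If $[a,b]$ misses $[l_\lambda(x),u_\lambda(x)]$, the left side is at least $\eta$. Otherwise the two terms on the right are at least $c(a-l(x))^2/4$ and $c(b-u(x))^2/4$. Integration over $x$ gives (B).

### 4.2 The location model

Let $Y_i=m(X_i)+\varepsilon_i$, where $m$ is twice continuously differentiable with $m'>0$. Suppose that the errors are independent of the covariates and that the conditions of Section 4.1 hold. For $z\in[l_\lambda,u_\lambda]$ and $\alpha=P([l_\lambda,u_\lambda])$, the optimal band has constant width, equal to the length of the $\alpha$-shorth of the errors. The bias of the empirical plot is
$$-\frac{2b_n}{\sqrt{\lambda n}}\int_0^1\sqrt{m'(x)}\,dx,$$
and
$$n^{1/2}\big(\widehat S_{n,\alpha}(z)-S_\alpha(z)\big)\xrightarrow{d}N\big(0,\alpha(1-\alpha)/\lambda^2\big).$$
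This is Grübel's limit for directly observed errors. The corrected plot attains it without using the location model.

## 5 Discussion

Limit theorems for minimal volumes over Donsker classes are due to Einmahl and Mason (1992) and Polonik (1997). Berthet and Einmahl (2022) obtain limit laws for the minimizing sets, assuming that the empirical process is bounded in probability over the class. Neither assumption holds for monotone bands. Bands with parallel linear edges lead to least median of squares regression (Rousseeuw, 1984). Nonparametric prediction regions of small volume are constructed by Polonik and Yao (2000) and Lei and Wasserman (2014), using smoothing. The half-half plot of Einmahl and Gantner (2012) is a different display for regression data, aimed at features of the regression curve.

The order $(\log t)^{3/4}$ of $\varphi$ comes from Shor (1986), Leighton and Shor (1989), and Rhee and Talagrand (1988). An order of magnitude does not justify the jackknife, and an asymptotic equivalent would not do so either. What is needed is the additive statement in Theorem 4(i).

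Several ideas are borrowed. The correction is the generalized jackknife (Quenouille, 1949; Schucany, Gray and Owen, 1971), which Kneip, Simar and Wilson (2015) apply to frontier estimators whose bias is a power of $n$. Superadditivity and invariance under area-preserving dilations are used as in Hammersley (1972). The functional $\Lambda$ governs longest increasing subsequences (Deuschel and Zeitouni, 1995). Confining an optimal path by weighing its loss in expectation against its fluctuations is a standard device in percolation (Newman and Piza, 1995). A related Gaussian variational problem, with a quadratic energy, is analyzed across scales by Otto, Palmieri and Wagner (2025). For optimal transport, normal limits centered at the expectation were obtained by del Barrio and Loubes (2019).

Our results have limitations. Condition (B) excludes flat parts of $f$ at the relevant level, as well as ties between bands. Condition (C) excludes optimal bands that shrink to zero width somewhere, which can happen when $z$ is far from the main ridge or lies on a secondary one. Our bounds on the remainders decrease only logarithmically, and we make no claim about moderate sample sizes. The case of several covariates is not treated.

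## 6 Proofs

We first prove Theorem 4, by showing that the boundary of an optimal layer in a large square stays near the diagonal. We then cover the edges of $B_\theta$ by small boxes. Boxes slightly larger than $n^{-1/4}$ bound the gain from above, and slightly smaller ones bound it from below.

Positive constants $c,C$ may change from line to line and depend only on $M$, unless indicated otherwise. Statements hold for large $T$ or $n$, and in outer probability where necessary. We use three known results.

**Fact 1** *[Shor (1986); Leighton and Shor (1989); Rhee and Talagrand (1988)] Give independent symmetric signs to $k\ge2$ independent uniform points in a square. The expected maximum, over all layers, of the sum of the signs in the layer lies between two positive constant multiples of $k^{1/2}(\log k)^{3/4}$.*

By Hall's theorem this maximum counts the positive points left over by a maximum up-right matching, up to a reflection. The result is usually stated in that form.

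**Fact 2** *[Proposition 3.1 in Wu (2000)] Let $F$ be an integrable function of a Poisson process. Suppose that adding a point $\zeta$ changes $F$ by at most $1_D(\zeta)$, where $D$ has intensity measure at most $v$. Then*
$$\mathbb P(|F-\mathbb EF|>s)\le2\exp\{-s^2/(2v+2s)\},\qquad s>0.$$
*In particular $\|F-\mathbb EF\|_p\le C_p(\sqrt v+1)$ for every $p\ge1$.*

**Fact 3** *[Theorem 2.7.5 and Corollary 2.7.10 in van der Vaart and Wellner (1996)] The class $\mathbb M$ has $L_2$ bracketing entropy $O(1/\varepsilon)$ and hence is Donsker. Uniformly bounded, uniformly Lipschitz convex functions on $[0,1]$ have entropy $O(\varepsilon^{-1/2})$ in the supremum norm.*

A *box* is a product of two bounded intervals. For a Poisson process $\Pi$ with bounded intensity, write $\xi=\Pi-\mathbb E\Pi$. For a box $R$ put
$$H(R)=\sup_{A\in\mathbb A}\xi(A\cap R),\qquad H^*(R)=\sup\{|\xi(A\cap R')|:A\in\mathbb A,\ R'\subset R\text{ a box}\}.$$
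The first supremum is attained by the smallest layer containing some subset of the points of $\Pi$ in $R$. Fact 2 applies to both variables with $D=R$.

**Lemma 1** *(i) If the intensity lies between $a$ and $b$ on $R$, then*
$$\psi(\sqrt{a|R|})\le\mathbb EH(R)\le\psi(\sqrt{b|R|}),\qquad \mathbb EH^*(R)\le2\psi(\sqrt{b|R|}).$$
*(ii) The function $\psi$ is nondecreasing, and $\psi(s+t)\ge\psi(s)+\psi(t)$.*

*(iii) We have $\varphi(t)\le C\log^{3/4}(t+2)$ for all $t>0$, and $\varphi(t)\ge c\log^{3/4}t$ for large $t$.*

**Proof:** (i) For constant intensity $a$, rescaling the two axes gives $\mathbb EH(R)=\psi(\sqrt{a|R|})$. Raising the intensity adds an independent centered process to $\xi$. By Jensen's inequality this cannot decrease $\mathbb EH(R)$.

Next, $-\xi(A\cap R)=\xi(R\setminus A)-\xi(R)$, and a half turn maps complements of layers to layers. So $H^-(R)=\sup_A\{-\xi(A\cap R)\}$ obeys the same bounds in expectation. Every box is a difference of two layers, and $\mathbb A$ is closed under intersection. Hence $A\cap R'=A_1\setminus A_2$ for layers $A_2\subset A_1$. This gives $H^*\le H+H^-$.

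(ii) Place squares of sides $s$ and $t$ along the diagonal of $[0,s+t]^2$. Layers in these squares, together with the lower right rectangle, form a layer in the large square. The rectangle contributes mean zero. Monotonicity follows since $\psi\ge0$.

(iii) Take unit intensity on $R=[0,t]^2$, and let $\xi'$ be an independent copy of $\xi$. By the arguments for (i), $\mathbb E\sup_A(\xi-\xi')(A\cap R)$ lies between $\psi(t)$ and $2\psi(t)$. The measure $\xi-\xi'$ consists of a Poisson$(2t^2)$ number of uniform points with symmetric signs. Now use Fact 1 for large $t$, and $\psi(t)\le t^2$ for bounded $t$. □

In the following proposition the intensity is one, and
$$Q=[0,T]^2,\qquad L=\log T,\qquad\delta=L^{-1/4},\qquad V=\{(x,y)\in Q:y\le x\}.$$
Call a layer *narrow* if, within $Q$, it agrees with $V$ outside the strip $D=\{(x,y)\in Q:|x-y|\le\delta T\}$.

**Proposition 1** *(a) With probability at least $1-\exp(-c\sqrt L)$, every layer $A$ that is not narrow satisfies $\xi(A\cap Q)\le H(Q)-cTL^{1/4}$.*

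*(b) For every $p\ge1$, $\ \|H(Q)-\xi(V)-\psi(T)\|_p\le C_pTL^{-1/8}$.*

*(c) $\varphi(T)\le\varphi(T/2)+CL^{-1/9}$.*

**Proof:** Put $k=\lceil L^4\rceil$ and lay a grid of mesh $T/k$ over $Q$. Let $\Delta$ be the maximum of $H^*$ over its $k$ rows and $k$ columns. Each has area at most $T^2L^{-4}$. Lemma 1 and Fact 2 give
$$\mathbb P(\Delta>T/L)\le e^{-cL^2},\qquad\mathbb E\Delta\le CT/L.\tag{4}$$

For $q\in Q$, let $SE(q)$ and $NW(q)$ be the parts of $Q$ in the open quadrants to the lower right and upper left of $q$. Call $q$ a *boundary point* of a layer $A$ if $SE(q)\subset A$ and $NW(q)\cap A=\emptyset$. Membership of $A$ is monotone along each segment $\{x+y=s\}\cap Q$. The point where it switches is a boundary point; if there is no switch, take the appropriate endpoint.

For a grid point $m=(aT,bT)$, let $R_m$ and $R'_m$ be the boxes in $Q$ to its lower left and upper right. Set
$$Z(m)=H(R_m)+H(R'_m)+\xi(SE(m)).$$
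Almost surely the grid lines carry no points. We claim that
$$\xi(A\cap Q)\le Z(m)+6\Delta\tag{5}$$
whenever $A$ has a boundary point within $T/k$ of $m$ in each coordinate. Indeed, adding $SE(m)$ to $A\cap Q$ and removing $NW(m)$ gives a set of $\xi$-measure at most $Z(m)$. The added part is a disjoint union of two sets $R'\setminus A$, and the removed part is a disjoint union of two sets $R'\cap A$, where each box $R'$ lies in a row or column adjacent to $m$. These contribute at most $4\Delta$ and $2\Delta$.

(a) A layer that is not narrow has a boundary point with $|x-y|\ge\delta T$. So (5) holds for a grid point with $|a-b|\ge\delta/2$. For such a point,
$$1-\sqrt{ab}-\sqrt{(1-a)(1-b)}=\tfrac12(\sqrt a-\sqrt b)^2+\tfrac12(\sqrt{1-a}-\sqrt{1-b})^2\ge\frac{\delta^2}{16}.$$
Lemma 1 now yields
$$\mathbb EZ(m)=\psi(T\sqrt{ab})+\psi\big(T\sqrt{(1-a)(1-b)}\big)\le\psi(T)-\psi(\delta^2T/16)\le\psi(T)-c_0TL^{1/4}$$
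for some $c_0>0$. By Fact 2, each of $Z(m)$ and $H(Q)$ deviates from its mean by more than $c_0TL^{1/4}/4$ with probability at most $2e^{-c\sqrt L}$. A union bound over the $(k+1)^2$ grid points, together with (4) and (5), proves (a).

(b) Let $G=H(Q)-\xi(V)$, and let $G'$ be the supremum of $\xi(A\cap Q)-\xi(V)$ over narrow layers. Then $0\le G'\le G$, $\mathbb EG=\psi(T)$ and $\|G\|_{2p}\le C_pTL$. On the event in (a), $G=G'$. The Cauchy–Schwarz inequality therefore gives
$$\|G-G'\|_p\le C_pT/L.\tag{6}$$
Adding a point $\zeta$ changes $G'$ by at most $1_D(\zeta)$, and $|D|\le2\delta T^2$. So Fact 2 gives $\|G'-\mathbb EG'\|_p\le C_pT\delta^{1/2}$, and (b) follows.

(c) A narrow layer has a boundary point on $x+y=T$ with $|x-y|\le\delta T$. So (5) holds for some $m$ in the set $\mathcal N$ of grid points $(aT,(1-a)T)$ with $|2a-1|\le2\delta$. For such $m$, both $R_m$ and $R'_m$ have area $t_m^2$, where $T/3\le t_m\le T/2$. Let $V_m$ and $V'_m$ be their lower right triangles. Then
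$$Z(m)-\xi(V)=\{H(R_m)-\xi(V_m)\}+\{H(R'_m)-\xi(V'_m)\}\pm\xi(E_m),$$
where $E_m$ is the triangle with vertices $(0,0)$, $m$ and $(T,T)$. Its area is at most $\delta T^2$.

An area-preserving rescaling of the axes turns each of the two boxes into a square. Hence (b) gives
$$\|Z(m)-\xi(V)-2\psi(t_m)\|_p\le C_pTL^{-1/8}.$$
Since $\psi(t_m)\le\psi(T/2)$ and $\mathcal N$ has at most $k+1$ elements,
$$\mathbb EG'\le2\psi(T/2)+C_p(k+1)^{1/p}TL^{-1/8}+6\,\mathbb E\Delta.$$
Take $p=400$, use (4) and (6), and divide by $T$. □

From now on $L=\log n$. Extend the sample to an infinite sequence, and let $N$ be an independent Poisson$(n)$ variable. Let $\Pi$ consist of the first $N$ observations, so that $\xi=\Pi-nP$.

**Lemma 2** *Let $f\le M$. Then*
$$\sup_{A\in\mathbb A}|U_n(A)|=O_{\mathbb P}(L^{3/4}),\tag{7}$$
$$\sup_{A\in\mathbb A}\big|U_n(A)-n^{-1/2}\{\xi(A)-(N-n)P(A)\}\big|=o_{\mathbb P}(1).\tag{8}$$
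*Moreover, with probability tending to one,*
$$H^*(R)\le CL\big(\sqrt{n|R|}+1\big)\quad\text{for all boxes }R\subset[0,1]^2.\tag{9}$$

**Proof:** Put $a_n=\mathbb E\sup_An|P_n(A)-P(A)|$ and $a_0=0$. By Jensen's inequality this sequence is nondecreasing. Since $\mathbb P(N\ge n)\ge1/2$, Lemma 1 gives
$$a_n\le2\,\mathbb Ea_N\le2\,\mathbb EH^*([0,1]^2)+2\,\mathbb E|N-n|\le Cn^{1/2}\log^{3/4}(n+2).$$
This proves (7). Given $N$, the left side of (8) has expectation $n^{-1/2}a_{|N-n|}$, which tends to zero in probability.

For (9), enlarge $R$ to a closed box with corners on the grid of mesh $1/n$. This increases its area by at most $8/n$ and does not decrease $H^*$. There are $O(n^4)$ such boxes. If $C$ is large, Lemma 1 and Fact 2 show that each violates (9) with probability at most $n^{-5}$. □

**Proof of Theorem 4:** (i) Let $t_1,t_2$ be $s,t$ in either order. Choose $t_0=2^{-j}t_1$ between $t/(2\log^2t)$ and $t/\log^2t$. Then $j\le C_a\log\log t$. Applying Proposition 1(c) $j$ times gives $\varphi(t_1)\le\varphi(t_0)+C_a(\log t)^{-1/10}$. By superadditivity, $\psi(t_2)\ge\lfloor t_2/t_0\rfloor\psi(t_0)$, and so
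$$\varphi(t_2)\ge(1-t_0/t_2)\varphi(t_0)\ge\varphi(t_0)-C/\log t.$$
These two bounds prove (i).

(ii) Apply Proposition 1 with $T=n^{1/2}$, rescaled to the unit square. Here $N-n=\xi(Q)=O_{\mathbb P}(T)$. By part (a), with probability tending to one only narrow layers matter in the supremum of $\xi(A)-\xi(Q)P(A)$. For these layers $P(A)=1/2+o(1)$. Thus (8) and part (b) give
$$\sup_AU_n(A)=\varphi(n^{1/2})+n^{-1/2}\{\xi(V)-\xi(Q)/2\}+o_{\mathbb P}(1).$$
The middle term is asymptotically $N(0,1/4)$. □

We now assume (A), (B) and (C). Let $\mathbb G$ be the class of functions in $\mathbb M$ that have the form required of an edge in (C). For $\gamma\in\mathbb M$ put $A(\gamma)=\{(x,y)\in[0,1]^2:y\le\gamma(x)\}$. The indicator of a band is
$$1\{y\le u(x)\}+1\{y\ge l(x)\}-1.$$
A half turn of the square exchanges the roles of the two edges and preserves $\Lambda$. Statements about $A(\gamma)$ therefore apply to the sets $\{y\ge l(x)\}$ as well.

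Let $K$ be an integer with $n^{1/4}L^{-8}\le K\le n^{1/4}L^3$, and put $x_j=j/K$. *Column $j$* is the part of the square over $(x_{j-1},x_j]$. Fix $g\in\mathbb G$. Let $J\subset\{1,\dots,K\}$ be a nonrandom set that omits at most $2K/L^2$ indices, including all $j$ for which $g$ has a jump in $[x_{j-1},x_j]$. Define
$$R_j=(x_{j-1},x_j]\times(g(x_{j-1}),g(x_j)],\qquad W=\sum_{j\in J}\{H(R_j)-\xi(A(g)\cap R_j)\}.$$

**Lemma 3** *There is a sequence $\varepsilon_n\to0$, depending only on $M$, such that for all such $K$, $g$ and $J$,*
$$\mathbb P\big(|n^{-1/2}W-b_n\Lambda(g)|>\varepsilon_n\big)\le\exp(-n^{1/5}).$$

**Proof:** The boxes are disjoint and have total area at most $1/K$. So Fact 2 applies to $W$ with $v=Mn/K$, and gives $\mathbb P(|W-\mathbb EW|>n^{1/2}/L)\le\exp(-n^{1/5})$.

It remains to evaluate the mean. For $j\in J$, let $s_j\le M$ be the average of $g'$ over $(x_{j-1},x_j]$. Let $f_j^-$ and $f_j^+$ be the minimum and maximum of $f$ over $[x_{j-1},x_j]\times[g(x_{j-1}),g(x_j)]$, and put $t_j^\pm=K^{-1}(nf_j^\pm s_j)^{1/2}$. By Lemma 1,
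$$\sum_{j\in J}\psi(t_j^-)\le\mathbb EW\le\sum_{j\in J}\psi(t_j^+).$$
We have $f_j^+-f_j^-\le C/K$ and $\sum_{j\in J}\int_{x_{j-1}}^{x_j}|g'-s_j|\le M/K$. Using $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ and the Cauchy–Schwarz inequality, we get
$$n^{-1/2}\sum_{j\in J}t_j^\pm=\Lambda(g)+O(K^{-1/2}+L^{-2}).\tag{10}$$

If $t_j^\pm\ge n^{1/2}/(KL^2)$, then $t_j^\pm$ is within a factor $L^9$ of $n^{1/4}$. Theorem 4(i) then gives $\psi(t_j^\pm)=t_j^\pm(b_n+o(1))$, uniformly. The remaining $t_j^\pm$ sum to at most $n^{1/2}L^{-2}$. They contribute $o(n^{1/2})$ both to $\sum\psi(t_j^\pm)$ and to $b_n\sum t_j^\pm$. Since $b_n=O(L^{3/4})$, (10) yields $\mathbb EW=n^{1/2}(b_n\Lambda(g)+o(1))$. □

In the next two lemmas, $\Theta_n\subset\Theta$ is a nonrandom set with at most $n^C$ elements, and all remainder terms are uniform over $\Theta_n$. Lemma 3 permits a union bound over such a set. For a given $\theta$, write $\lambda=\lambda_\theta$ and
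$$e(B)=P(B)-\lambda|B|,\qquad e_n(B)=P_n(B)-\lambda|B|_n.$$
We use (8), the bound $N-n=O_{\mathbb P}(n^{1/2})$, and the asymptotic equicontinuity of $U_n$ on $\mathbb M$. They show that, for any $r_n\to0$ and uniformly over $d(B,B_\theta)\le r_n$,
$$e_n(B)-e_n(B_\theta)=e(B)-e(B_\theta)+n^{-1}\{\xi(B)-\xi(B_\theta)\}+o_{\mathbb P}(n^{-1/2}).\tag{11}$$

**Lemma 4** *Uniformly over $\theta\in\Theta_n$ and bands $B\ni z$,*
$$e_n(B)\le e_n(B_\theta)+n^{-1/2}b_n\Lambda_\theta-\frac{d^2(B,B_\theta)}{2M}+o_{\mathbb P}(n^{-1/2}).$$

**Proof:** By (7) and Fact 3, $e_n-e=O_{\mathbb P}(n^{-1/2}L^{3/4})$ uniformly. Together with (B), this settles the case $d^2(B,B_\theta)>Ln^{-1/2}$. In the other case, by (B) and (11), it suffices to treat one edge $g$ and to show that
$$\xi(A(\gamma))-\xi(A(g))\le n^{1/2}\{b_n\Lambda(g)+o_{\mathbb P}(1)\}\tag{12}$$
uniformly over $\gamma\in\mathbb M$ with $\int(\gamma-g)^2\le Ln^{-1/2}$.

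Take $K=\lceil n^{1/4}L^{-7}\rceil$. Let $J$ consist of those $j\in\{2,\dots,K-1\}$ for which $g$ has no jump in $[x_{j-2},x_{j+1}]$. We work on the event (9). At most $4M+2$ columns are omitted, and each contributes at most $CL(\sqrt{n/K}+1)=o(n^{1/2})$ to the left side of (12).

For $j\in J$ put
$$v_j^+=K(\gamma(x_j)-g(x_j))_+,\qquad v_j^-=K(g(x_{j-1})-\gamma(x_{j-1}))_+.$$
In column $j$, the sets $A(\gamma)$ and $A(g)$ can differ only in $R_j$, in a box of height $v_j^+/K$ above it, and in a box of height $v_j^-/K$ below it. Applying (9) to the last two boxes, and noting that $KL=o(n^{1/2})$, we find
$$\xi(A(\gamma))-\xi(A(g))\le W+\frac{CLn^{1/2}}K\sum_{j\in J,\,\pm}\sqrt{v_j^\pm}+o(n^{1/2}).\tag{13}$$

The function $\gamma$ is nondecreasing, and $g$ is $M$-Lipschitz over column $j+1$. So $\gamma-g\ge v_j^+/(2K)$ on an interval of length $c(v_j^+\wedge1)/K$ to the right of $x_j$. The analogous statement for $v_j^-$ holds over column $j-1$. Therefore
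$$\frac1K\sum_{j\in J,\,\pm}(v_j^\pm)^2(v_j^\pm\wedge1)\le CK^2\int(\gamma-g)^2\le CL^{-13}.$$
For every $v\ge0$ we have $\sqrt v\le L^{-2}+L^{10}v^2(v\wedge1)$. Hence the middle term in (13) is $O(n^{1/2}/L)$. Since $W$ does not depend on $\gamma$, Lemma 3 gives (12). □

**Lemma 5** *With probability tending to one there is, for every $\theta\in\Theta_n$, a band $\widetilde B\ni z$ with $nP_n(\widetilde B)=\lceil n\alpha\rceil$ and*
$$e_n(\widetilde B)=e_n(B_\theta)+n^{-1/2}b_n\Lambda_\theta+o_{\mathbb P}(n^{-1/2}).$$

**Proof:** Let $x^*$ be the first coordinate of $z$. Suppose that an edge $g$ has $g'$ bounded away from zero on an open interval containing neither $x^*$ nor a jump. Adding to $g$ a small multiple, of either sign, of a smooth function supported there gives another band containing $z$. Since $B_\theta$ maximizes $e$, differentiation shows that
$$f(x,g(x))=\lambda\quad\text{on that interval.}\tag{14}$$

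By symmetry, assume that the rising edge in (C) is $u_\theta$. Choose an interval $I$ of length $L^{-2}$ on which $u'_\theta\ge1/M$ and which contains neither $x^*$ nor a jump. Take $K=\lceil n^{1/4}L^2\rceil$. Let $J$ omit those $j$ for which $[x_{j-1},x_j]$ meets $I$, contains $x^*$, or contains a jump of either edge.

Over each column $j\in J$, replace $g=u_\theta$ by a nondecreasing function, with values in $[g(x_{j-1}),g(x_j)]$, that attains $H(R_j)$. The resulting function $\tilde u$ belongs to $\mathbb M$, is within $M/K$ of $u_\theta$, and satisfies $\xi(A(\tilde u))-\xi(A(u_\theta))=W$. Construct $\tilde l$ in the same way after a half turn. Then $\widetilde B_0=[\tilde l,\tilde u]$ is a band containing $z$. By Lemma 3,
$$\xi(\widetilde B_0)-\xi(B_\theta)=n^{1/2}\{b_n\Lambda_\theta+o_{\mathbb P}(1)\}.\tag{15}$$

If $j\in J$ and $|R_j|>0$, then $g'$, being of bounded variation, is positive at one of its continuity points in $(x_{j-1},x_j)$. So (14) and (A) give $|f-\lambda|\le C/K$ on $R_j$. The boxes have total area $O(1/K)$, whence
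$$e(\widetilde B_0)-e(B_\theta)=O(K^{-2})=o(n^{-1/2}),\qquad P(\widetilde B_0)-\alpha=O(n^{-1/4}L^{-2}).\tag{16}$$

It remains to adjust the coverage. Let $\chi$ be the symmetric tent function of height one supported on $I$. For $|s|\le s_n=n^{-1/4}L^{1/2}$, put $\widetilde B_s=[\tilde l,\tilde u+s\chi]$. Since $\tilde u=u_\theta$ on $I$ and $s_nL^2\to0$, this is a band containing $z$. By (14),
$$e(\widetilde B_s)-e(\widetilde B_0)=O(s_n^2L^{-2})=o(n^{-1/2}),\qquad P(\widetilde B_s)-P(\widetilde B_0)=\tfrac12\lambda sL^{-2}(1+o(1)).\tag{17}$$
The two bands differ only within a box of area $O(L^{-4})$. So (9) gives $\xi(\widetilde B_s)-\xi(\widetilde B_0)=O_{\mathbb P}(n^{1/2}/L)$, uniformly in $s$. In view of (11) and (15)–(17), every $\widetilde B_s$ has the asserted value of $e_n$.

Finally, (7), (16) and (17) show that $P_n(\widetilde B_{-s_n})<\alpha<P_n(\widetilde B_{s_n})$ with probability tending to one. Almost surely $s\mapsto nP_n(\widetilde B_s)$ increases in steps of one. It therefore takes the value $\lceil n\alpha\rceil$. □

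**Proof of Theorem 1:** Every band with $P_n(B)\ge\alpha$ satisfies $\lambda|B|_n\ge\alpha-e_n(B)$. The band of Lemma 5 satisfies $\lambda|\widetilde B|_n\le\alpha+1/n-e_n(\widetilde B)$. So Lemmas 4 and 5 give
$$\lambda S_{n,\alpha}(z)=\alpha-e_n(B_\theta)-n^{-1/2}b_n\Lambda_\theta+o_{\mathbb P}(n^{-1/2}).\tag{18}$$
Also $\lambda S_\alpha(z)=\alpha-e(B_\theta)$ and $e_n(B_\theta)-e(B_\theta)=n^{-1/2}U_n(h_\theta)$. This proves (2) with $\Theta_n$ in place of $\Theta$.

To pass to $\Theta$, note that each member of $\mathbb G$ is a difference of two bounded Lipschitz convex functions, with constants depending only on $M$, plus a step function with at most $M$ jumps. By Fact 3, $\mathbb G$ has $L_1$ bracketing entropy $O(\varepsilon^{-1/2})$. Hence $\{A(g):g\in\mathbb G\}$ has $L_2(P)$ bracketing entropy $O(1/\varepsilon)$. It follows that $\{h_\theta:\theta\in\Theta\}$ is Donsker and totally bounded in $L_2(P)$.

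We can therefore choose $\delta_n\to0$ and partition $\Theta$ into at most $n^C$ cells such that, within each cell,

- $\lceil n\alpha\rceil$ is constant;
- $z$, $S_\alpha(z)$, $\lambda_\theta$ and $\Lambda_\theta$ vary by at most $1/n$;
- $h_\theta$ varies by at most $\delta_n$ in $L_2(P)$.

The largest number of covariates in an interval of length $1/n$ is $O_{\mathbb P}(L)$. By (1), $S_{n,\alpha}(z)$ thus varies by $O_{\mathbb P}(L/n)$ within cells. By asymptotic equicontinuity, $U_n(h_\theta)$ varies by $o_{\mathbb P}(1)$. Both bounds are uniform over the cells. Taking one point of each cell as $\Theta_n$ completes the proof. □

**Proof of Theorem 2:** Apply Theorem 1 to each half sample. By Theorem 4(i), both $b_{\lfloor n/2\rfloor}$ and $b_{\lceil n/2\rceil}$ equal $b_n+o(1)$. The average of the two empirical measures is within $O(1/n)$ of $P_n$ in total variation. Hence, uniformly in $\theta$,
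$$\lambda_\theta n^{1/2}\Big(\frac{S'_{n,\alpha}(z)+S''_{n,\alpha}(z)}2-S_\alpha(z)\Big)=-\sqrt2\,b_n\Lambda_\theta-U_n(h_\theta)+o_{\mathbb P}(1).$$
Combine this with (2). Since $(1+\sqrt2)(\sqrt2-1)=1$, the terms containing $b_n$ cancel and (3) follows. Weak convergence holds because $\{h_\theta\}$ is Donsker.

For efficiency, let $dP^t=(1+t\rho)\,dP$, where $\rho$ is bounded and $P\rho=0$. Let $S^t_\alpha(z)$ be the width of Definition 1 under $P^t$, and put $e^t(B)=P^t(1_B-\lambda w_B)$. For bands $B\ni z$, with $d=d(B,B_\theta)$, condition (B) gives
$$e^t(B)-e^t(B_\theta)\le-d^2/M+C_\rho|t|d\le C_\rho t^2.$$
Conversely, fix a tent function on an interval where an edge rises as in (14). Adding a multiple $O(t)$ of it to that edge restores the coverage $\alpha$ under $P^t$, and changes $e^t$ by $O(t^2)$. As in (18), it follows that
$$\lambda\big(S^t_\alpha(z)-S_\alpha(z)\big)=-tP(\rho h_\theta)+O(t^2).$$
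The efficient influence function is thus $-(h_\theta-Ph_\theta)/\lambda_\theta$. By (3), it is the influence function of $\widehat S_{n,\alpha}(z)$. □

**Proof of Theorem 3:** By (18),
$$e_n(B_{n,\theta})\ge\alpha-\lambda S_{n,\alpha}(z)=e_n(B_\theta)+n^{-1/2}b_n\Lambda_\theta+o_{\mathbb P}(n^{-1/2}).$$
Comparison with Lemma 4 gives $d^2(B_{n,\theta},B_\theta)=o_{\mathbb P}(n^{-1/2})$. □
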